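# Exact Weapon-Target Assignment in Polynomial Time for a Class of Random Instances

Claude

*Autonomous unpublished manuscript*

**The weapon-target assignment problem is NP-hard, yet large random instances are routinely solved to optimality. This paper proves that a class of such instances is tractable. The class has independent data with bounded densities, a number of workers (weapons) proportional to the number of tasks (targets), and a bounded number of worker types. Task values lie in a fixed positive interval. Success probabilities are bounded away from 0 and 1 and have positive density at known, generic upper limits. An algorithm is given that never returns a suboptimal assignment and that, with probability tending to one, returns the optimum in polynomial time. The number of linear programs it solves is bounded in probability, and it can be decentralized with one polylogarithmic message per worker. In contrast, for identically distributed probabilities and fixed regularization parameters, maximum-effort rounding of the regularized convex relaxation of Hendrickson et al. serves only a vanishing fraction of the tasks.**

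## Nomenclature

| Symbol | Meaning |
|---|---|
| $f,\ \tilde f$ | expected surviving value and its linearization |
| $g_j,\ \tilde g_j$ | contributions of task $j$ to $f$ and $\tilde f$ |
| $K$ | bound on the number of workers per task |
| $k$ | plan, giving the number of workers of each type at each task |
| $\ell,\ m,\ T$ | numbers of tasks, workers, and worker types |
| $M^k$ | minimizer of $\tilde f$ among assignments with plan $k$ |
| $Pk_{ij}$ | probability that worker $i$ completes task $j$ |
| $p_{tj},\ q_{tj}$ | upper limit of $Pk_{ij}$ for type $t$, and $1-p_{tj}$ |
| $V_j$ | value of task $j$ |
| $v_j,\ w_i$ | transportation prices of task $j$ and worker $i$ |
| $\beta,\ \sigma$ | constants in Assumptions 1 and 2 |
| $\epsilon$ | the threshold $(\log\ell)^3/\ell$ |
| $\xi_{ij}$ | relative shortfall of $Pk_{ij}$ from its upper limit |

## I. Introduction

The weapon-target assignment (WTA) problem of Manne [1] distributes workers among tasks so as to minimize the expected value of the tasks left incomplete. A greedy rule solves it for identical workers [2], but the general problem is NP-hard [3]. Computational experience is much better than this suggests. Network-flow heuristics find nearly optimal solutions of random instances [4], and formulations with one variable per task and set of workers solve large instances exactly [5, 6]. No theorem explaining this behavior appears to be available.

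The known polynomial-time guarantees for heterogeneous workers are approximate. Submodular welfare algorithms secure a fraction $1-1/e$ of the optimal completed value [7], and bounds that depend on curvature are given in [8]. Decentralized auctions provide a factor of $1/2$ [9] or a local optimum [10]. Hendrickson et al. [11] solve a regularized convex relaxation asynchronously and send each worker to the task on which it spends the most effort. They support this rounding with experiments on independent uniform data, and they propose small perturbations of the probabilities to separate identical workers. Their work raises the question of whether the true optimum of such instances can be computed efficiently, and by the workers themselves.

Existing average-case theory does not answer it. The polynomial bounds for random generalized assignment and random integer programs in [12, 13] require a fixed number of machines or constraints. The smoothed analysis in [14] requires a pseudopolynomial algorithm. The closest result in spirit is [15], which uses the random assignment problem to solve random asymmetric traveling salesman instances exactly. There the objective is linear, whereas here the number of nonlinear terms grows with the number of tasks.

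This paper makes three contributions, for the random model specified in Assumptions 1 and 2:

a) An algorithm finds and certifies the exact optimum in polynomial time with probability tending to one (Theorem 2). The model includes the benchmark distribution of [11], as well as generic tables of worker types with independent perturbations.

b) The workers can compute the same optimum from one short message each, whatever the finite delays of those messages (Corollary 1).

c) For identically distributed probabilities and fixed regularization parameters, the rounding in [11] leaves almost every task without a worker as the instance grows (Theorem 3).

The central step is Theorem 1, which shows that a linear relaxation is integral with high probability once the number of workers of each type at each task is fixed. The relaxation can exploit nonlinearity only at a task where two workers are exchanged at once. That requires two independent near-ties at one task, and such tasks are too rare to pay for the exchanges that reach them.

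Several ingredients come from earlier work. The set formulation is used in [5, 6], and exchange cycles are used in [4]. Conditioning on an optimal basis goes back to [16, 17]. Row-deleted assignment problems, their spanning trees, and the joint law of tree and prices are studied in [15, 18–20]. The expansion argument is in the style of [21], and Lemma 5 is a crude quantitative form of Aldous's asymptotic essential uniqueness [22]. The near-tie estimates adapt the isolation method of [14, 23, 24].

Section II states the model, and Section III derives the relaxation. Section IV gives the algorithm and proves its exactness. Section V treats maximum-effort rounding, and Section VI concludes.

## II. Preliminaries and Problem Statement

An assignment is a map $M$ from the $m$ workers to the $\ell$ tasks.

**Problem 0 (WTA)** *Given values $V_j$ and probabilities $Pk_{ij}$,*

$$\underset{M}{\text{minimize}}\quad f(M)=\sum_{j=1}^{\ell} g_j\big(M^{-1}(j)\big),\qquad g_j(S)=V_j\prod_{i\in S}(1-Pk_{ij}).\qquad\lozenge$$

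Each worker $i$ has a deterministic type $t(i)\in\{1,\dots,T\}$.

**Assumption 1 (Random Data)** *There is a constant $\beta\ge2$ such that:*

- *$m\le\beta\ell$, and each type has at least $\ell/\beta$ workers.*
- *All $V_j$ and $Pk_{ij}$ are independent and have densities at most $\beta$.*
- *$V_j\in[1/\beta,\beta]$ and $Pk_{ij}\in[1/\beta,\,p_{t(i)j}]$, where the $p_{tj}\le1-1/\beta$ are known deterministic numbers.*
- *The density of $Pk_{ij}$ is at least $1/\beta$ on $[p_{t(i)j}-1/\beta,\ p_{t(i)j}]$.* △

Let $K$ be the least integer greater than $\beta$ with $\beta(1-1/\beta)^K<\beta^{-\beta-2}$.

**Lemma 1** *Under Assumption 1, every optimal assignment gives each task at most $K$ workers.*

*Proof:* Removing a worker from a task with more than $K$ workers raises the cost by at most $\beta(1-1/\beta)^K$. Some other task has at most $\beta$ workers, and adding the worker there lowers the cost by at least $\beta^{-\beta-2}$. ■

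The *composition* of a set $S$ of at most $K$ workers is the vector $s(S)\in\mathbb N^T$ that counts its members by type. Compositions always have total at most $K$. Write $q_{tj}=1-p_{tj}$.

**Assumption 2 (Generic Limits)** *There is a constant $\sigma>0$ such that $\big|\prod_t q_{tj}^{s_t}-\prod_t q_{tj}^{s'_t}\big|\ge\sigma$ for all tasks $j$ and all compositions $s\ne s'$.* △

**Remark 1** *For $T=1$, Assumption 2 holds with $\sigma=\beta^{-K}$. The benchmark of [11] has $Pk_{ij}$ uniform on $[0.2,0.9]$, $V_j$ uniform on $[2,10]$, and $m=2.5\ell$, and it satisfies both assumptions with $\beta=10$. If the $p_{tj}$ come from a fixed finite table of worker and task types, Assumption 2 holds for almost every table. Tied task values and correlated perturbations, such as those produced by distances, are not covered.*

Throughout, $\ell$ is sufficiently large, and $c$ and $C$ are positive constants that depend only on $\beta$ and $\sigma$ and may change between occurrences. Note that $T\le\beta^2$. Distinct assignments have distinct costs almost surely.

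## III. Derivation of the Relaxation

Define $\xi_{ij}\in[0,\beta]$ by $1-Pk_{ij}=q_{t(i)j}(1+\xi_{ij})$. Let $W_j(s)=V_j\prod_t q_{tj}^{s_t}$, so that $2c_0\le W_j(s)\le\beta$ with $c_0=\beta^{-K-1}/2$. A set $S$ of composition $s$ satisfies

$$g_j(S)=W_j(s)\prod_{i\in S}(1+\xi_{ij}).$$

Its linearized cost $\tilde g_j(S)=W_j(s)\big(1+\sum_{i\in S}\xi_{ij}\big)$ obeys

$$0\le g_j(S)-\tilde g_j(S)\le C\max_{i\in S}\xi_{ij}^2.\tag{1}$$

Let $\tilde f$ be the sum of the $\tilde g_j$.

A *plan* is a list $k=(k_1,\dots,k_\ell)$ of compositions whose sum counts all workers by type. Its nominal cost is $F(k)=\sum_jW_j(k_j)$.

**Problem 1 (Relaxation for a plan)** *Given a plan $k$ and, for each $j$, a family $\mathcal S_j$ of sets of composition $k_j$,*

$$\begin{aligned}\underset{z\ge0}{\text{minimize}}\quad&\sum_j\sum_{S\in\mathcal S_j}g_j(S)\,z_{jS}\\ \text{subject to}\quad&\sum_{S\in\mathcal S_j}z_{jS}=1\ \text{ for all } j,\qquad\sum_j\sum_{S\in\mathcal S_j:\,i\in S}z_{jS}=1\ \text{ for all } i.\qquad\lozenge\end{aligned}$$

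Integral solutions of Problem 1 are assignments, evaluated at their true cost. The linearization will serve only to choose the plans and families.

## IV. Exact Optimization

This section constructs prices from the linearized problem and uses them to define the algorithm. It then proves integrality for a fixed plan, controls the competing plans, and combines the two results.

### A. Transportation Prices

Fix the values $V$, a plan $k$, and a type $t$. Let $I$ be the set of workers of that type, let $J=\{j:k_{tj}\ge1\}$, and let $j_0=\min J$. Then $|J|\ge\ell/(\beta K)$. Give the pair $e=(i,j)\in I\times J$ the cost $y_e=W_j(k_j)\xi_{ij}$. These costs are independent and lie in $[0,\beta^2]$. Their densities $\varphi_e$ are at most $C$ everywhere and at least $c$ on $[0,c]$.

Set $n_{j_0}=k_{tj_0}$, and set $n_j=k_{tj}+1$ for the other $j\in J$. Consider the transportation problem in which each worker supplies one unit and task $j$ demands $n_j-1+1/|J|$. Call a spanning tree of the complete bipartite graph on $I\cup J$ *admissible* if every task $j$ has degree $n_j$.

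**Lemma 2** *The supports of the basic feasible flows are exactly the admissible trees. An optimal tree $\mathcal T$ determines prices, up to a common shift, such that*

$$y_{ij}\ge\theta_{ij}:=v_j-w_i\ \text{ on } I\times J,\quad\text{with equality on }\mathcal T.\tag{2}$$

*If $\mathcal T$ is rooted at $j_0$, then sending each worker to its parent is a cheapest assignment of $I$ with loads $k_{tj}$. If $\Lambda_i$ is the least cost of assigning $I\setminus\{i\}$ with loads $n_j-1$, then $w_i-\Lambda_i$ does not depend on $i$.*

*Proof:* Every component of the support of a feasible flow contains a task and has integer total demand, so it contains all tasks. Basic feasible flows are therefore positive on spanning trees. Task $j$ needs at least $n_j$ neighbors, and $\sum_jn_j=|I|+|J|-1$, so these trees are admissible.

Conversely, delete an edge $(i,j)$ from an admissible tree. If the component of $j$ has task set $J'$, then it has $\sum_{j'\in J'}(n_{j'}-1)$ workers. The deleted edge thus carries the positive flow $|J'|/|J|$.

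All bases are nondegenerate, so duality gives (2). Rooting at $j_0$ gives task $j$ exactly $k_{tj}$ children, and rooting at a worker $i$ gives it $n_j-1$ children. Both resulting assignments use only pairs that are tight in (2), so both are optimal. In particular, $\Lambda_i=\sum_j(n_j-1)v_j-\sum_{i'\ne i}w_{i'}$. ■

Carrying this out for all types gives prices $w_i$ and $v_{tj}$, and an assignment $M^k$ that minimizes $\tilde f$ among assignments with plan $k$. For the analysis, the prices of each type are shifted so that its $a_0$-th smallest worker price is zero, where $a_0=\lfloor|J|/4\rfloor$. The shifts do not affect the algorithm.

### B. Statement of Algorithm

Write $w(S)=\sum_{i\in S}w_i$.

---

**Algorithm 1 Exact Assignment by Plans and Prices**

**Step 1:** Find a plan $k^0$ that minimizes $F$.

**Step 2:** Compute the prices $w$ and the assignment $M^0=M^{k^0}$ for this plan.

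**Step 3:** Define

$$L_j(s)=\min_{S:\,s(S)=s}\big[\tilde g_j(S)+w(S)\big],\qquad G(k)=f(M^0)+\sum_iw_i-\sum_jL_j(k_j).$$

List all plans with $G(k)\ge0$.

**Step 4:** For each listed plan, solve Problem 1 with

$$\mathcal S_j=\{S:\ s(S)=k_j,\ \ \tilde g_j(S)+w(S)\le L_j(k_j)+G(k)\}.$$

**Step 5:** Take a solution of least value from Step 4. Return it if it is integral, and otherwise report failure.

---

Step 1 is a dynamic program over the tasks that records how many workers of each type have been used. It has $O(\ell^{T+1})$ states. The same program with costs $L_j$, followed by backtracking, performs Step 3 in polynomial time per listed plan. For a fixed composition, $\tilde g_j(S)+w(S)$ is a constant plus a sum over $S$. Hence sorting gives $L_j(s)$, and backtracking lists $\mathcal S_j$ in polynomial time per set. All the linear programs have 0–1 constraint matrices, so each takes a number of arithmetic operations polynomial in its dimensions [25].

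**Lemma 3** *For all data in the ranges of Assumption 1, the least value in Step 4 is at most $\min f$. Consequently, any assignment returned by Algorithm 1 is optimal.*

*Proof:* By Lemma 1, an optimal assignment $M^*$ has a plan $k$. Its sets $S_j$ satisfy

$$\sum_j\big[\tilde g_j(S_j)+w(S_j)-L_j(k_j)\big]=G(k)+\tilde f(M^*)-f(M^0)\le G(k).$$

Every summand is nonnegative, so $k$ is listed and $S_j\in\mathcal S_j$ for every $j$. ■

### C. Behavior of the Linearized Problem

Two facts about the linearized problem are needed. The first controls its prices. For each task define

$$h_j=\ell\max\Big\{0,\ \max_{t:\,k_{tj}\ge1}v_{tj},\ -\min_i\,(c_0\xi_{ij}+w_i)\Big\}.$$

**Lemma 4** *Let Assumption 1 hold, and fix $V$ and a plan $k$.*

*(a) With probability at least $1-C\ell^{-10}$, all prices have magnitude at most $C(\log\ell)^2/\ell$.*

*(b) For every $j$ and every $u\ge1$, $\Pr[h_j\ge u]\le Cu^{-6}$.*

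*Proof:* See the appendix. ■

The second fact is that nearly optimal solutions are close to the optimum.

**Lemma 5** *Let Assumption 1 hold, and fix $V$ and a plan $k$. With probability at least $1-C\ell^{-1/25}$, every assignment $M$ with plan $k$ and $\tilde f(M)\le\tilde f(M^k)+\ell^{-0.9}$ differs from $M^k$ in at most $\ell^{0.95}$ workers of each type.*

*Proof:* See the appendix. ■

### D. Integrality for a Fixed Plan

Let $\epsilon=(\log\ell)^3/\ell$. A pair $(i,j)$ is *short* if $\xi_{ij}<\epsilon$. A set for a task, or an assignment, is short if all its pairs are short.

**Theorem 1** *Let Assumption 1 hold, and fix $V$ and a plan $k$. Let $\mathcal S_j$ consist of all short sets of composition $k_j$. With probability at least $1-C\ell^{-1/25}$, Problem 1 has a unique optimal solution, and this solution is integral.*

*Proof:* By (1), there is $\eta=C\epsilon^2$ such that $0\le g_j-\tilde g_j\le\eta$ on short sets. On the event in Lemma 4(a), $M^k$ is short. Whenever a short assignment with plan $k$ exists, let $M$ be the one of least true cost, and let $S_j=M^{-1}(j)$.

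*(i) Exchanges.* Form a directed graph on the workers. It has an arc $a\to b$ when $a$ and $b$ have the same type, $b\in S_j$, $a\notin S_j$, and $(a,j)$ is short. This arc *uses* the pair $(a,j)$ and has cost

$$d(a,b)=g_j\big((S_j\setminus\{b\})\cup\{a\}\big)-g_j(S_j).$$

Then

$$|d(a,b)-(y_{aj}-y_{bj})|\le\eta.\tag{3}$$

Cycles have distinct vertices. A cycle $Z$ is *proper* if its workers belong to distinct tasks under $M$. Carrying out a proper cycle gives a short assignment $M^Z$ with plan $k$, and its total arc cost is $d(Z)=f(M^Z)-f(M)>0$.

For a pair used by some arc, let $\gamma_{aj}$ be the least cost of a proper cycle using it, or infinity if there is none. At each task that has such pairs, call one with the smallest $\gamma_{aj}$ *primary* and the others *secondary*. Let $\nu(Z)$ be the number of secondary pairs used by $Z$. Let $N(x)$ be the number of tasks with two pairs satisfying $\gamma_{aj}\le x$, with $N(x)=0$ if $M$ does not exist. Every proper cycle satisfies

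$$\nu(Z)\le N(d(Z)).\tag{4}$$

*(ii) Double near-ties are rare.* It is claimed that

$$\mathbb E\,N(x)\le C\ell^3x^2.\tag{5}$$

Fix $j$ and $a\ne a'$, and condition on all entries other than $\xi_{aj}$ and $\xi_{a'j}$. Suppose $\gamma_{aj}\le x$ and $\gamma_{a'j}\le x$. Then $M$ is the best short assignment with plan $k$ that avoids both pairs, and this assignment is determined by the conditioning.

For $b\in S_j$, the cheapest proper cycle through $a\to b$ costs $d(a,b)+A_b$. Here $A_b$ is the least cost of a path from $b$ to $a$ whose workers belong to distinct tasks. No arc of such a path enters $S_j$, so $A_b$ is also determined. The cost $d(a,b)$ is a determined affine function of $\xi_{aj}$ with slope at least $2c_0$.

Since $0<\gamma_{aj}\le x$, the entry $\xi_{aj}$ lies in a determined set of measure at most $Kx/(2c_0)$. The same holds for $\xi_{a'j}$. By independence, the probability is at most $Cx^2$. Summing over $j,a,a'$ proves (5).

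*(iii) Proper cycles.* Let $\Gamma=2K+6$. Except with probability $C\ell^{-1/25}$,

$$d(Z)\ge\Gamma\eta\,\nu(Z)\quad\text{for every proper cycle } Z.\tag{6}$$

To see this, assume the events in Lemmas 4(a) and 5, and suppose that $Z$ violates (6). Then $d(Z)\le\Gamma\eta\ell$. Both $\tilde f(M)$ and $\tilde f(M^Z)$ are therefore at most

$$f(M^k)+\Gamma\eta\ell\le\tilde f(M^k)+(\Gamma+1)\eta\ell\le\tilde f(M^k)+\ell^{-0.9}.$$

All workers on $Z$ have one type, so Lemma 5 gives $1\le\nu(Z)\le2\ell^{0.95}$. Choose the integer $r$ with $2^r\le\nu(Z)<2^{r+1}$. By (4), $N(2^{r+1}\Gamma\eta)\ge2^r$. By (5) and Markov's inequality, the probability that this holds for some such $r$ is at most

$$\sum_{1\le2^r\le2\ell^{0.95}}C\ell^3\,2^r\eta^2\le C\ell^{-0.05}(\log\ell)^{12}\le C\ell^{-1/25}.$$

*(iv) All cycles.* Suppose a cycle $Z$ contains arcs $a\to b$ and $a'\to b'$ with distinct $b,b'\in S_j$. Replacing them by $a\to b'$ and $a'\to b$ splits $Z$ into two cycles and separates $b$ from $b'$. The pairs used are unchanged, and by (3) the total cost changes by at most $4\eta$.

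If $Z$ contains $u_j$ workers of $S_j$, then at most $\sum_j(u_j-1)^+$ such splits reduce it to proper cycles. This sum is at most $\nu(Z)$, because $Z$ uses $u_j$ distinct pairs at task $j$. Hence (6) gives

$$d(Z)\ge2(K+1)\eta\,\nu(Z)\quad\text{for every cycle } Z.\tag{7}$$

An improper cycle has $\nu(Z)\ge1$, so every cycle has positive cost.

*(v) Fractional solutions.* Let $z$ be feasible for Problem 1. For each $j$ and $S\in\mathcal S_j$, match $S\setminus S_j$ to $S_j\setminus S$ within types, and put flow $z_{jS}$ on each resulting arc. The flow into a worker is the weight of the sets at its own task that omit it. The flow out is the weight of the sets at other tasks that contain it. These are equal by feasibility, so the flow is a sum of cycles with weights $\lambda_Z\ge0$.

If $|S\setminus S_j|\le1$, then $g_j(S)-g_j(S_j)$ equals the total cost of the arcs for $S$. Otherwise it is at least that total minus $(K+1)\eta$, and one of those arcs uses a secondary pair. By (7), the value of $z$ minus $f(M)$ is at least

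$$\sum_Z\lambda_Z\big[d(Z)-(K+1)\eta\,\nu(Z)\big]\ge\frac12\sum_Z\lambda_Z\,d(Z).$$

This is positive unless the flow vanishes, in which case $z$ represents $M$. ■

### E. Separation of Plans

The plan of the optimal assignment depends on the $\xi_{ij}$, so Theorem 1 cannot be applied to it directly. It will instead be confined to a small family that depends only on $V$. Define

$$\Delta_j=\ell\min\{F(k)-F(k^0):\ k\text{ is a plan with }k_j\ne k^0_j\}.$$

**Lemma 6** *Let Assumptions 1 and 2 hold. Then $\sum_j\Pr[\Delta_j\le u]\le Cu$ for all $u\ge0$. Moreover, there is a constant $c_1>0$ such that every plan satisfies*

$$\ell\big(F(k)-F(k^0)\big)\ge2c_1\sum_{j:\,k_j\ne k_j^0}\Delta_j.$$

*Proof:* Fix all values except $V_j$. For each feasible composition $s$, the best plan with $k_j=s$ has a cost that is affine in $V_j$ with slope $\prod_tq_{tj}^{s_t}$. If $\Delta_j\le u$, two of these boundedly many functions differ by at most $u/\ell$. Their slopes differ by at least $\sigma$, so this has probability at most $Cu/\ell$.

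The nonzero vectors $k_j-k_j^0$ lie in $\{-K,\dots,K\}^T$ and sum to zero. Partition them into minimal zero-sum groups. By Dickson's lemma, every antichain in $\mathbb N^d$ is finite. There are thus only finitely many minimal zero-sum multisets of such vectors, and each group has at most $C$ members.

Changing $k^0$ on one group alone gives a plan. Its excess nominal cost is at least $\Delta_j/\ell$ for every $j$ in the group, and hence at least the average of these numbers. Summing over the groups proves the second claim. ■

### F. Overall Exactness

**Theorem 2** *Let Assumptions 1 and 2 hold. For every $\tau>0$ there are $N_0$ and $\ell_0$, depending only on $\beta,\sigma,\tau$, such that for $\ell\ge\ell_0$ the following hold with probability at least $1-\tau$:*

- *Algorithm 1 lists at most $N_0$ plans.*
- *Each program in Step 4 has at most $\ell(\log\ell)^C$ variables.*
- *The algorithm returns the optimal solution of Problem 0.*

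*In particular, with probability tending to one it finds the optimum in polynomially many arithmetic operations.*

*Proof:* All prices and all $h_j$ refer to $k^0$. By (2), the set that $M^0$ gives to task $j$ attains $L_j(k_j^0)=W_j(k_j^0)+\sum_tk^0_{tj}v_{tj}$. Thus $G(k^0)=f(M^0)-\tilde f(M^0)$, and every composition $s$ satisfies

$$L_j(k_j^0)\le W_j(k_j^0)+\frac{Kh_j}{\ell},\qquad L_j(s)\ge W_j(s)-\frac{Kh_j}{\ell}.\tag{8}$$

If $M^0(i)=j$, then $2c_0\xi_{ij}\le v_{t(i)j}-w_i$, which gives $c_0\xi_{ij}\le2h_j/\ell$. By (1), $\ell G(k^0)\le C_1\ell^{-1}\sum_jh_j^2$ for a constant $C_1$. Define

$$X=\frac{C_1}{\ell}\sum_jh_j^2+\sum_j(2Kh_j-c_1\Delta_j)^+.$$

The plan $k^0$ and the $\Delta_j$ depend only on $V$. Applying Lemma 4(b) conditionally on $V$, and then Lemma 6, gives

$$\mathbb EX\le C+C\sum_j\mathbb E(1+\Delta_j)^{-5}\le C.$$

For a plan $k$, let $D=\{j:k_j\ne k_j^0\}$ and $r_j=\ell\big(L_j(k_j)-W_j(k_j)\big)+Kh_j\ge0$. Equation (8) and Lemma 6 give

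$$\ell G(k)\le\ell G(k^0)-\sum_{j\in D}(2c_1\Delta_j+r_j-2Kh_j)\le X-\sum_{j\in D}(c_1\Delta_j+r_j).\tag{9}$$

Fix $u\ge1$. By Markov's inequality, except with probability $C/u$, one has $X\le u$ and the set $D_u=\{j:c_1\Delta_j\le u\}$ has at most $u^2$ elements. By (9), every listed plan then belongs to the family $\mathcal K$ of plans that agree with $k^0$ outside $D_u$. This family depends only on $V$ and has at most $N_0=(K+1)^{Tu^2}$ members. The conclusion of Theorem 1 therefore holds for all of them, except with probability $CN_0\ell^{-1/25}$.

Let $k$ be listed. Equations (8) and (9) give $\ell G(k)\le u$ and $r_j\le u+2Kh_j$ for every $j$. Each set $S$ retained for task $j$ in Step 4 thus satisfies

$$\sum_{i\in S}\big(W_j(k_j)\xi_{ij}+w_i\big)\le\frac{2u+Kh_j}{\ell}.$$

On the event in Lemma 4(a), this forces $\xi_{ij}\le C(u+(\log\ell)^2)/\ell<\epsilon$ for all $i\in S$. All retained sets are therefore short. By Chernoff's bound, with probability tending to one every task and every worker belongs to at most $C(\log\ell)^3$ short pairs. This gives the bound on the number of variables.

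Each program in Step 4 is now a restriction of a program whose unique optimum is an assignment, and that assignment costs at least $\min f$. By Lemma 3, the solution selected in Step 5 has value at most $\min f$. It must therefore be that unique optimum. Choosing $u$ large, and then $\ell_0$ large, completes the proof. ■

### G. Decentralized Implementation

Suppose that all workers know $\beta$, the roster with its types, the values $V_j$, and the limits $p_{tj}$, while only worker $i$ knows row $i$ of $Pk$. Each worker broadcasts its short entries once. After receiving all messages, a worker replaces every unreported $\xi_{ij}$ by $\epsilon$ and runs Algorithm 1.

**Corollary 1** *Let Assumptions 1 and 2 hold. With probability tending to one, every message contains $O((\log\ell)^3)$ numbers and every worker computes the optimal assignment, for all finite message delays. After attrition, the same messages yield the optimum for the survivors with probability tending to one, provided that the surviving set is independent of the data, is known to its members, and contains at least $\ell/\beta$ workers of each type.*

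*Proof:* Work on the events in the proof of Theorem 2, which already bound the message lengths. On these events $\theta_{ij}<2c_0\epsilon$ and $c_0\epsilon+w_i\ge0$. Truncating $\xi$ at $\epsilon$ therefore leaves the optimal trees, the prices, $M^0$, and $L_j(k_j^0)$ unchanged, and it preserves (8).

As before, the listed plans lie in $\mathcal K$ and the retained sets use only entries strictly below $\epsilon$. Their costs are thus the true costs. Truncation cannot increase $\min f$, so Lemma 3 and the last paragraph of the preceding proof apply. Finally, the surviving instance satisfies both assumptions and has the same threshold $\epsilon$. ■

## V. Comparison with Maximum-Effort Rounding

Let $b_{ij}=-\log(1-Pk_{ij})$. Maximizing the regularized Lagrangian of [11] over its nonnegative multipliers shows that the primal part $x$ of its saddle point minimizes

$$\sum_jV_je^{-\sum_ib_{ij}x_{ij}}+\frac\alpha2\|x\|^2+\frac1{2\delta}\sum_i\Big[\Big(\sum_jx_{ij}-1\Big)^+\Big]^2\tag{10}$$

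over $[0,1]^{m\ell}$. Each worker $i$ then selects a task that maximizes $x_{ij}$.

**Theorem 3** *Let Assumption 1 hold with $T=1$ and identically distributed $Pk_{ij}$, and fix $\alpha,\delta>0$. Under any tie-breaking rule, the fraction of tasks selected by at least one worker tends to zero in probability.*

*Proof:* See the appendix. ■

**Remark 2** *For the benchmark in Remark 1, $k^0$ gives three workers to the more valuable half of the tasks and two to the rest. By Lemma 4(a), $F(k^0)\le\min f\le F(k^0)+C(\log\ell)^2$ with high probability. The optimal cost per task thus tends to $\frac12(8)(0.001)+\frac12(4)(0.01)=0.024$. By Theorem 3, the rounded cost per task tends to $6$, which is $250$ times larger. This limit does not conflict with the 40-task experiment in [11], and it does not address regularization parameters that shrink with $\ell$.*

## VI. Conclusion

Under Assumptions 1 and 2, the WTA problem can be solved exactly in polynomial time with probability tending to one. The number of plans that compete for the optimum is bounded in probability, and with high probability the sparse linear relaxation of each is integral. One short message per worker supplies the required data. The results are asymptotic, and the constants in the proofs give no useful guarantee at small sizes. Tied task values, spatially correlated probabilities, and unbounded ratios of workers to tasks remain open.

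## Appendix

**Proof of Lemma 4:** It suffices to treat one type. The optimal tree is almost surely unique. For a fixed admissible tree, the map from its edge costs to the prices modulo shifts is linear with determinant $\pm1$. By (2), the optimal tree and its prices therefore have joint density

$$\prod_{e\in\mathcal T}\varphi_e(\theta_e)\prod_{e\notin\mathcal T}\Pr[y_e\ge\theta_e].\tag{11}$$

Root the tree at $j_0$. Every task $j$ has a child $i$, and each child satisfies $w_i\le v_j\le\min_{i'}w_{i'}+\beta^2$. Hence all prices lie between $\min w$ and $\max v$, and all have magnitude at most $\beta^2$.

*Low prices.* Let $x_a=C_2\log(e\ell/a)/\ell$. Suppose that some set of $a\le a_0$ workers is joined to fewer than $2a$ tasks by pairs of cost at most $x_a$. After excluding $2a$ tasks, at least $a|J|/2$ pairs must cost more than $x_a$. For a large constant $C_2$, the probability of this is at most

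$$\sum_{a\le a_0}\binom{|I|}{a}\binom{|J|}{2a}e^{-ca\ell x_a}\le\sum_{a\le a_0}(e\ell/a)^{-12a}\le\ell^{-10}.$$

Outside this event, consider the $a$ workers of lowest price, and let $w_{(a)}$ be the $a$-th smallest price. By (2), at least $2a$ tasks have $v_j\le w_{(a)}+x_a$. Each has its own child of no larger price, so $w_{(2a)}\le w_{(a)}+x_a$. Repeated doubling and $w_{(a_0)}=0$ give

$$w_{(a)}\ge-C\,\frac{\log^2(e\ell/a)}{\ell}\qquad(a\le a_0).\tag{12}$$

Since $\sum_{a\le\ell}\log^{16}(e\ell/a)\le C\ell$ and prices are always bounded, $\sum_i\mathbb E[((-\ell w_i)^+)^8]\le C\ell$. Thus

$$\sum_i\Pr[\ell w_i\le-u]\le C\ell u^{-8}.\tag{13}$$

*Low prices near a given task.* Lemma 2 gives $w_i=\Lambda_i-\Lambda_{(a_0)}$, where $\Lambda_{(a_0)}$ is the $a_0$-th smallest of the $\Lambda_{i'}$. The first term does not depend on $\xi_{ij}$, and the second is nondecreasing in it. So $w_i$ is nonincreasing in $\xi_{ij}$. Conditioning on the other entries shows that

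$$\Pr[\xi_{ij}\le x,\ w_i\le x']\le\Pr[\xi_{ij}\le x]\Pr[w_i\le x'].$$

Splitting according to $r=\lfloor\ell c_0\xi_{ij}\rfloor$ and using (13) gives

$$\Pr\Big[\ell\min_i(c_0\xi_{ij}+w_i)\le-u\Big]\le C\sum_{r\ge0}(r+1)(u+r)^{-8}\le Cu^{-6}.\tag{14}$$

*High prices.* Fix $j\in J$. Let $H_e(x)=-\log\Pr[y_e\ge x]$ and $\Phi_j=\sum_{i\in I}H_{ij}(\theta_{ij})$. Replace the survival function of every cost in column $j$ by its square root. Wherever (11) is positive, this multiplies it by $2^{-n_j}e^{\Phi_j/2}$, because every admissible tree has $n_j$ edges at $j$. The new expression is again a probability density, so

$$\mathbb E\,e^{\Phi_j/2}\le2^{K+1}.$$

At least $a_0\ge c\ell$ workers have $w_i\le0$, and $H_e(x)\ge\Pr[y_e<x]\ge cx$ on $[0,\beta^2]$. Hence $\Phi_j\ge c\ell v_j^+$, and $\Pr[\ell v_j\ge u]\le Ce^{-cu}$. Together with (12) and a union bound this proves (a), and together with (14) it proves (b). ■

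**Proof of Lemma 5:** The difference $\tilde f(M)-\tilde f(M^k)$ is the sum of the nonnegative slacks $y_e-\theta_e$ over the pairs of $M$. The types can therefore be treated separately.

Fix a type, and condition on prices that satisfy Lemma 4(a). Then $\Pr[y_e\ge\theta_e]\ge1/2$ for all $e$. By (11), the conditional probability of an admissible tree is proportional to

$$\prod_{e\in\mathcal T}\frac{\varphi_e(\theta_e)}{\Pr[y_e\ge\theta_e]},\tag{15}$$

and each factor with $\theta_e>0$ lies in $[c,C]$.

*Pairs outside the tree.* Given the tree as well, each remaining cost has density at most $C$. The expected number of non-tree pairs with slack at most $\ell^{-1.5}$ is therefore at most $C\ell^{0.5}$. Except with probability $C\ell^{-0.1}$, there are at most $\ell^{0.6}$ of them. An assignment $M$ as in the lemma uses at most $\ell^{0.6}$ pairs of larger slack, so it uses at most $2\ell^{0.6}$ non-tree pairs.

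*Moved workers.* Root the tree at $j_0$, and let $R=\lceil\ell^{0.3}\rceil$. Call a task *large* if its subtree contains at least $R$ tasks. Call a worker *heavy* if it has a large child, and let $U$ be the number of heavy workers.

At each task, match the workers that arrive under $M$ with those that leave. This defines a successor permutation on the moved workers. A moved worker that uses a tree pair enters one of its children, and its successor is a child of that task. If a moved worker and its next $R-1$ successors all use tree pairs, it is therefore heavy. Hence

$$\#\{\text{moved workers}\}\le U+2R\ell^{0.6}.\tag{16}$$

*Heavy workers.* Choose a large child $j(a)$ for each heavy worker $a$. Let $x=\ell^{-1.1}$, and let $U'$ count the heavy workers with $\theta_{a,j(a)}>x$. The difference $U-U'$ is at most the number of pairs of cost at most $x$, whose unconditional expectation is at most $C\ell^{0.9}$.

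Cover the worker prices by $B\le C\ell^{0.1}(\log\ell)^2$ disjoint intervals of length $x$. Among the workers counted by $U'$, at least $(U'^2/B-U')/2$ unordered pairs share an interval. Order each such pair as $(a,a')$ so that $a'$ is not a descendant of $a$. Discard it if $j(a')$ is one of the $R$ nearest task ancestors of $j(a)$. At most $RU'$ pairs are discarded.

For each remaining pair, replace the edge $(a,j(a))$ by $(a',j(a))$. The result $\mathcal T'$ is an admissible tree. Since $\theta_{a',j(a)}\ge\theta_{a,j(a)}-x>0$, Eq. (15) gives $\Pr[\mathcal T']\ge c\Pr[\mathcal T]$. The subtree of $j(a)$ is unchanged. The subtree of $j(a')$ is either unchanged or still contains the $R$ nearest former task ancestors of $j(a)$. Thus $j(a)$ and $j(a')$ are large siblings in $\mathcal T'$.

In any admissible tree, the large tasks form a rooted tree under the grandparent relation. Its leaves have disjoint subtrees, so there are at most $\ell/R$ leaves. Consequently at most $2\ell/R$ large tasks have a large sibling. A replacement can be undone once the moved task and its former parent are known, so each $\mathcal T'$ arises in at most $2\ell m/R$ ways. Summing over trees gives

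$$\mathbb E\Big[\tfrac12\big(U'^2/B-U'\big)-RU'\Big]\le C\ell^2/R.$$

Since $U'\le m$, it follows that $\mathbb EU'^2\le C\ell^{1.8}(\log\ell)^2$. By Markov's inequality, $U\le\ell^{0.95}/2$ except with probability $C\ell^{-1/25}$. Equation (16) completes the proof. ■

**Proof of Theorem 3:** Fix $\rho\in(0,1/10)$ and let $r=\lceil\rho\ell\rceil$. In this proof, constants may also depend on $\alpha,\delta,\rho$. Let $A$ be the upper limit of $b_{ij}$. Then $P(u)=\Pr[b_{ij}\ge A-u]$ lies in $[cu,Cu]$ for small $u$.

*Optimality conditions.* Define

$$\zeta_j=\sum_ib_{ij}x_{ij},\qquad\lambda_j=V_je^{-\zeta_j},\qquad\mu_i=\frac1\delta\Big(\sum_jx_{ij}-1\Big)^+.$$

The minimizer of (10) satisfies $x_{ij}=\chi(\lambda_jb_{ij}-\mu_i)$, where $\chi(u)=\min\{1,u^+/\alpha\}$. A zero row would have $\mu_i=0$ and would violate this equation. Every row thus has a positive entry, so $\mu_i\le\beta A$ and all row sums are at most $C$. Hence $\sum_j\zeta_j\le C\ell$, and at least half of the tasks have $\lambda_j\ge c$.

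*Uniform estimates.* Call worker $i$ *typical* for a set $Q$ of $r$ tasks if

$$\big|\#\{j\in Q:b_{ij}\ge A-u\}-rP(u)\big|\le\ell^{0.3}\quad\text{for all }0\le u\le\ell^{-0.45}.$$

Apply Bernstein's inequality at the endpoint and at the points where $rP(u)$ is an integer. By monotonicity, a worker is atypical for a given $Q$ with probability at most $\exp(-c\ell^{0.05})$. The probability that some $Q$ has more than $\ell^{0.96}$ atypical workers is at most $2^{\ell+m}\exp(-c\ell^{1.01})=o(1)$. Also, by the density bound and the law of large numbers, with probability tending to one every interval of length $\rho/(4\beta)$ contains fewer than $r$ of the values $V_j$. Assume both events.

Let $Q_0$ contain the $r$ tasks with the largest $\lambda_j$, and let $Q'$ contain the next $3r$. Put $\lambda^+=\min_{Q_0}\lambda_j$ and $\lambda^-=\min_{Q'}\lambda_j\ge c$. Let $Q_1$ and $Q_2$ contain the $r$ least and the $r$ most valuable tasks of $Q'$. Every value in $Q_2$ exceeds every value in $Q_1$ by at least $\rho/(4\beta)$. From now on, typical means typical for $Q_0$, $Q_1$, and $Q_2$.

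A typical worker has $b_{ij}\ge A-\ell^{-1/2}$ for at least $c\ell^{1/2}$ tasks in $Q_0$. Each receives effort at least $\chi(\lambda^+A-\mu_i-\beta\ell^{-1/2})$. The bound on row sums then gives

$$\lambda^+A-\mu_i\le C\ell^{-1/2}.\tag{17}$$

*Separation of the $\lambda_j$.* Suppose that $\lambda^+-\lambda^-\le\ell^{-0.6}$. For a typical worker let $\psi_i(b)=b\,\chi(\lambda^+b-\mu_i)$. By (17), this nondecreasing function is at most $C\ell^{-1/2}$ on $[0,A]$ and vanishes below $A-C\ell^{-1/2}$. Integrating the counting estimates against $d\psi_i$ gives

$$\Big|\sum_{j\in Q_2}\psi_i(b_{ij})-\sum_{j\in Q_1}\psi_i(b_{ij})\Big|\le C\ell^{-0.2}.$$

Replacing $\psi_i(b_{ij})$ by $b_{ij}x_{ij}$ changes at most $C\ell^{1/2}$ terms, each by at most $C\ell^{-0.6}$. Each atypical worker contributes at most $C$. Summing over workers yields $\big|\sum_{Q_2}\zeta_j-\sum_{Q_1}\zeta_j\big|\le C\ell^{0.96}$. But $\zeta_j=\log V_j-\log\lambda_j$ shows that this difference is at least $c\ell$. This contradiction proves that $\lambda^+-\lambda^->\ell^{-0.6}$.

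*Rounding.* A typical worker has a task $j^*\in Q_0$ with $b_{ij^*}\ge A-\ell^{-0.65}$. For every $j\notin Q_0\cup Q'$,

$$\lambda_{j^*}b_{ij^*}>\lambda^-A\ge\lambda_jb_{ij}.$$

By (17), $x_{ij}<1$ for such $j$. Hence either $x_{ij}=0$ or $x_{ij}<x_{ij^*}$, and in both cases the worker does not select $j$. At most $4r+3\ell^{0.96}$ tasks are therefore selected. Since $\rho$ was arbitrary, the theorem follows. ■
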